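\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\noise}{\boldsymbol{\eta}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tsig}{\widetilde{\sigma}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\arms}{\mathcal{A}}
\newcommand{\dict}{\mathcal{S}}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\fb}[1]{\mathtt{fb}(#1)}
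\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{An Elementary Analysis of Batched and Resparsified\\
Gaussian Process Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BBKB algorithm of Calandriello, Carratino, Lazaric, Valko and Rosasco
matches the regret rate of GP-UCB, although it works in batches and takes only
near-linear time. The known proof imports two theorems about an earlier
sequential algorithm, and these rest on matrix concentration for leverage score
sampling.

We give a short proof that needs neither those theorems nor matrix
concentration. It tracks one property: a function that vanishes on the inducing
points is small on the data. A coupon collector bound, proved with the scalar
Jensen inequality, carries this property from one batch to the next. For the same
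algorithm and confidence radius, the factor $55C^3$ in the regret bound becomes
$16C^2$, where $C$ is the batching threshold, and the required oversampling no
longer depends on $C$. The computational guarantees follow from the same tools.
\end{abstract}

\section{Introduction}

In Gaussian process (GP) optimization a learner looks for the maximum of an
unknown function $f$, which it can only observe through noise. In round $t$ it
\begin{enumerate}
\item picks a point $x_t$ in a set $\arms$;
\item pays the gap $\max f-f(x_t)$, whose sum over the rounds is the
\emph{regret};
\item sees a noisy value of $f(x_t)$, possibly after a delay.
\end{enumerate}
GP-UCB \citep{srinivas} has low regret, but it waits for every observation and
recomputes an exact posterior. BBKB \citep{bbkb} avoids both costs. Its analysis
therefore has to control two sources of error.

\textbf{Batching error.}
Observations arrive only when a batch ends, so the confidence intervals in use
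are out of date. This is the easier error, since the rule that ends a batch is
designed to limit it, following \citet{desautels}.

\textbf{Sparsification error.}
The posterior is supported on a small random \emph{dictionary} of past points.
Each dictionary is drawn using variances computed from the previous one, so errors
could build up from batch to batch. Most of the work lies in ruling this out.

\textbf{State of the art.}
\citet{bbkb} reduce their theorem to two results on the sequential algorithm BKB
\citep{bkb}: an accuracy theorem for the dictionary and a confidence interval. The
first uses matrix concentration to show that the reweighted dictionary
approximates the empirical covariance from both sides, with an induction over
random events. Three bounds on variance ratios and a projection identity then
account for batching. We know of no simpler published proof for BBKB.

Later work treats related algorithms. \citet{zenati} and \citet{vakili} measure
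the quality of a dictionary by the norm of a projection residual, a quantity
familiar from Nystr\"om regression \citep{rudi}, and we adopt this viewpoint. The
former consider nested dictionaries without batching, and the latter designs that
are independent of the noise. Both take their residual bound from the literature
on leverage score sampling \citep[e.g.,][]{musco}. \citet{mini} dispense with
sparsification by changing the algorithm so that it repeats few distinct points.

\textbf{Contributions.}
We prove the main regret theorem of \citet[Thm.~2]{bbkb} from first principles,
with weaker hypotheses and a smaller bound. Three changes shorten the argument.
First, BBKB uses its dictionary only through the subspace that it spans. We analyze
this subspace directly (Lemma~\ref{lem:sampling}), with no importance weights and no
matrix concentration inequality. Second, we apply that lemma in the norm in which
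the algorithm actually samples. Its conclusion then holds whether or not the earlier
dictionaries were accurate, and the induction over batches becomes one
deterministic line (Lemma~\ref{lem:invariant}). Third, within a batch we compare
everything with a single frozen operator, so one use of Cauchy--Schwarz replaces
the ratio bounds (Lemma~\ref{lem:batch}).

The complete regret proof consists of Appendices~\ref{app:tools}
and~\ref{app:regret}. Besides linear algebra it uses the inequalities of Jensen,
Markov and Ville, and one Gaussian integral. We also recover the accompanying
complexity theorem, after small corrections that its statement requires.

\section{Preliminaries}\label{sec:prelim}

\textbf{Setting.}
As in \citet{bbkb}, the set $\arms$ is finite and carries a kernel $k$ with
$k(x,x)\le\kappa^2$. Its reproducing kernel Hilbert space $\rkhs$ is finite
dimensional, and $g(x)=\langle g,\phi(x)\rangle$ for $g\in\rkhs$, where
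$\phi(x)=k(x,\cdot)$. The observations are $y_t=f(x_t)+\eta_t$, where
$\eta_t\sim\mathcal N(0,\xi^2)$ is independent of $x_t$ and of all that precedes
it. The regret is $R_T=\sum_{t\le T}(f(x^\star)-f(x_t))$, where $x^\star$ maximizes
$f$. We write $\phi_s=\phi(x_s)$ and $\Phi_tg=(g(x_1),\dots,g(x_t))^\top$, and we
collect the first $t$ observations and noise terms in $\by_t$ and $\noise_t$. For a
positive operator $\mathbf M$ we set $\|g\|_{\mathbf M}^2=\langle g,\mathbf Mg\rangle$.

\textbf{Exact and sparse posteriors.}
Fix $\lambda>0$. The exact (rescaled) variance and the effective dimension are
given by
\[
\bA_t=\lambda\bI+\Phi_t^\top\Phi_t,\qquad
\sigma_t(x)=\|\phi(x)\|_{\bA_t^{-1}},\qquad
\deff(t)=\sum_{s\le t}\sigma_t^2(x_s).
\]
Since $\bA_s=\bA_{s-1}+\phi_s\phi_s^\top$, the matrix determinant lemma gives
\begin{equation}\label{eq:det}
\log\det(\bA_t/\lambda)=\sum_{s\le t}\log\bigl(1+\sigma_{s-1}^2(x_s)\bigr).
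\end{equation}
A \emph{checkpoint} is time $0$ or a time at which a batch ends, and $\fb t$ is the
last checkpoint not exceeding $t$. Each checkpoint $b$ has a dictionary $\dict_b$.
Let $\bP_t$ be the orthogonal projection onto the span of
$\{\phi(x):x\in\dict_{\fb t}\}$. The sparse posterior is
\begin{equation}\label{eq:sparse}
\begin{gathered}
\tA_t=\lambda\bI+\bP_t\Phi_t^\top\Phi_t\bP_t,\\
\tmu_t(x)=\langle\phi(x),\tA_t^{-1}\bP_t\Phi_t^\top\by_t\rangle,\qquad
\tsig_t(x)=\|\phi(x)\|_{\tA_t^{-1}}.
\end{gathered}
\end{equation}
Appendix~\ref{app:nystrom} checks that these agree with the Nystr\"om formulas that
the algorithm evaluates. Note that $\bP_tg=0$ exactly when $g$ vanishes on the
current dictionary.

\textbf{Controlling the noise.}
We use the standard self-normalized bound, which involves neither batches nor
dictionaries. Its short proof is recalled in Appendix~\ref{app:noise}.

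\begin{proposition}[\citealp{oful}]\label{prop:noise}
For any rule of selecting the points and any $\delta'\in(0,1)$, with probability at
least $1-\delta'$, for all $t$,
\[
\|\Phi_t^\top\noise_t\|_{\bA_t^{-1}}^2
\le\xi^2\bigl(\log\det(\bA_t/\lambda)+2\log(1/\delta')\bigr).
\]
\end{proposition}

\section{Guarantees for Batch GP Optimization}\label{sec:main}

\subsection{The algorithm}

Algorithm~\ref{alg:bbkb} restates BBKB. We write $C$ and $q_t$ for the parameters
$\widetilde C$ and $\overline q_t$ of \citet{bbkb}, and
Appendix~\ref{app:reading} records how we read their pseudocode. Let
\[
w_s=\tsig_{\fb{s-1}}^2(x_s)
\]
be the variance of $x_s$ at the start of its batch. Given $F\ge\|f\|$ and
$\delta\in(0,1)$, the confidence radius at a checkpoint $b$ is the original one,
\begin{equation}\label{eq:beta}
\tbeta_b=2\xi\sqrt{\sum\nolimits_{s\le b}\log(1+3w_s)+\log(1/\delta)}
+(1+\sqrt2)\sqrt\lambda F .
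\end{equation}

\begin{algorithm}[t]
\caption{BBKB \citep{bbkb}}\label{alg:bbkb}
\begin{algorithmic}[1]
\REQUIRE threshold $C\ge1$, oversampling factors $q_1,\dots,q_T$
\STATE $b\gets0$, $\dict_0\gets\emptyset$
\FOR{$t=1,\dots,T$}
\STATE choose $x_t\in\argmax_{x\in\arms}\ \tmu_b(x)+C\tbeta_b\tsig_{t-1}(x)$
\IF{$1+\sum_{b<s\le t}w_s>C$}
\STATE form $\dict_t$ by keeping each $x_s$, $s\le t$, independently with
probability $\min\{1,q_t\tsig_b^2(x_s)\}$
\STATE observe $y_{b+1},\dots,y_t$ and set $b\gets t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational analysis}

The cost is governed by the size of the dictionaries and by the number $B$ of
completed batches. Put $L=1+\kappa^2/\lambda$ and $d_t=\max\{1,\deff(t)\}$.

\begin{theorem}\label{thm:cost}
Let $\delta\in(0,1)$, $\lambda>0$, $C\ge1$ and $q_t\ge8\log(4t/\delta)$. With
probability at least $1-\delta$ the following hold.
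\begin{itemize}
\item[1)] At every checkpoint $t\ge1$, $|\dict_t|\le9CLq_td_t$.
\item[2)] $(C-1)B\le6CL\bigl(1+\log(1+T\kappa^2/\lambda)\bigr)\deff(T)$.
\item[3)] For fixed $C$ and $L$, and $q_t=O(\log(4t/\delta))$, the running time is
$\widetilde O(T|\arms|d_T^2)$.
\end{itemize}
\end{theorem}

This is Theorem~1 of \citet{bbkb} with two corrections. The effective dimension is
replaced by $1$ when it is smaller than $1$. The bound on $B$ needs $C>1$ and carries
a logarithm, as it does in their proof. Appendix~\ref{app:reading} shows that the
statement fails without these changes.

\subsection{Regret analysis}

Let $\Gamma_T=\sum_{t\le T}\sigma_{t-1}^2(x_t)$. The benchmark is the GP-UCB bound
\[
\overline R_T=\sqrt T\Bigl(\xi\bigl(\Gamma_T+\log(1/\delta)\bigr)
+F\sqrt{\lambda\Gamma_T}\Bigr).
\]

\begin{theorem}\label{thm:regret}
Let $\|f\|\le F$, $\delta\in(0,1)$, $\lambda>0$, $C\ge1$ and
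$q_t\ge18\log(4t/\delta)$. With probability at least $1-\delta$,
Algorithm~\ref{alg:bbkb} with the radius~\eqref{eq:beta} satisfies
\[
R_T\le16\,C^2\,\overline R_T .
\]
\end{theorem}

\textbf{Discussion.}
\citet[Thm.~2]{bbkb} assume $\lambda\ge1$ and $q_t\ge72C\log(4t/\delta)$. They
conclude that
$R_T\le55C^2R_T^{\text{GP-BUCB}}\le55C^3R_T^{\text{GP-UCB}}$, where the two
symbols stand for the regret bounds $C\overline R_T$ and $\overline R_T$ of those
algorithms. Theorem~\ref{thm:regret} implies this for all admissible parameters.

\textbf{Proof sketch.}
The only fact that we need about random dictionaries is that a direction
orthogonal to all the sampled vectors is nearly orthogonal to the whole family.

\begin{lemma}\label{lem:sampling}
Let $u_1,\dots,u_n$ be vectors in a Euclidean space. For $J\subseteq\{1,\dots,n\}$
put
\[
\theta(J)=\max\Bigl\{\sum\nolimits_{s\le n}\langle u_s,h\rangle^2:\
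\|h\|\le1,\ h\perp u_j\text{ for all }j\in J\Bigr\}.
\]
Let $q>0$. If $J$ contains each $s$ independently with probability
$\min\{1,q\|u_s\|^2\}$, then $\Prob(\theta(J)>a)\le ne^{-qa}$ for all $a>0$.
\end{lemma}

Up to constants, bounds of this kind are known consequences of matrix
concentration \citep{rv,tropp}. Our proof lets the samples arrive in continuous time
and follows a trace exponential, the potential of \citet{aw}, on the subspace that
is still uncovered. An arrival only restricts a quadratic form to a hyperplane. For
this the scalar Jensen inequality suffices, in the classical form due to Peierls,
and neither Golden--Thompson nor Lieb's theorem is needed. The closest arguments
that we know concern randomly pivoted Cholesky, where sampling is adaptive.
\citet{epperly} proves spectral norm bounds for that method, and the preprint
\citeauthor{crpc} obtains such bounds by applying a conditional trace inequality to
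a convex function of the residual. We claim no priority for that step.

Let $b<t$ be consecutive checkpoints. Define $\theta_t$ as the smallest
nonnegative number such that
\begin{equation}\label{eq:theta}
\|\Phi_tg\|^2\le\theta_t\|g\|_{\tA_b}^2\qquad\text{whenever }\bP_tg=0 .
\end{equation}
Take $u_s=\tA_b^{-1/2}\phi_s$ and $h=\tA_b^{1/2}g$. Then
$\langle u_s,h\rangle=g(x_s)$ and $\|u_s\|^2=\tsig_b^2(x_s)$. So line~5 of the
algorithm is exactly the sampling of Lemma~\ref{lem:sampling}, with
$\theta_t=\theta(J)$. Given \emph{any} history that leads to a draw at time $t$,
\begin{equation}\label{eq:tail}
\Prob(\theta_t>a\mid\text{history})\le te^{-q_ta}.
\end{equation}
The remaining facts about dictionaries and batches are deterministic.

\begin{lemma}\label{lem:invariant}
If $\theta_t\le1/6$ at all checkpoints $t\ge1$, then at every checkpoint $b$,
\[
\|\Phi_b(\bI-\bP_b)\|^2\le\lambda/2
\qquad\text{and}\qquad
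\tfrac12\tA_b\preceq\bA_b\preceq2\tA_b .
\]
\end{lemma}

The next lemma is an operator form of the additive ratio bound of
\citet[Lem.~1]{bbkb}.

\begin{lemma}\label{lem:batch}
Let $b$ be a checkpoint, let $t\ge b$ be no later than the next checkpoint, and put
$\omega=\sum_{b<s\le t}w_s$. Then $\bA_t\preceq\bA_b+\omega\tA_b$. If $\fb t=b$,
then also $\tA_b\preceq\tA_t\preceq(1+\omega)\tA_b$.
\end{lemma}

Together the two lemmas show that $w_t$ is comparable to $\sigma_{t-1}^2(x_t)$, and
that the bias due to the dictionary is covered by $\tbeta_b$. The usual optimism
argument \citep{srinivas,oful} then finishes the proof.

\section{Extensions}\label{sec:ext}

Neither of the following is used in the proof of Theorem~\ref{thm:regret}.

\textbf{Less oversampling.}
Theorem~\ref{thm:cost} needs only $\bA_b\preceq6\tA_b$. Under the hypotheses of
Theorem~\ref{thm:regret} this follows from Lemma~\ref{lem:invariant}. To reach the
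smaller constant $8$, we use that two poor draws rarely occur in a row.

\begin{lemma}\label{lem:eight}
If $q_t\ge8\log(4t/\delta)$, then with probability at least $1-0.6\,\delta$ we have
$\bA_b\preceq6\tA_b$ at every checkpoint $b$.
\end{lemma}

\textbf{Other termination rules.}
Suppose that a rule only guarantees $\omega\le C^2-1$ while a batch is open. In
Appendix~\ref{app:regret}, the first chain in~\eqref{eq:compare} is then unchanged,
and the second holds with $2C^2$ in place of $2C$. The same proof gives
$R_T\le16C^3\overline R_T$. This covers the rule that keeps a batch open while
$1+\sum_s\sqrt{w_s}\le C$, since then $\omega\le(C-1)^2$.

\appendix

\section{Expanded discussion}

\subsection{Relationship with the Nystr\"om formulas}\label{app:nystrom}

Let $\Phi_\dict$ evaluate a function on the current dictionary, and put
$\bK_\dict=\Phi_\dict\Phi_\dict^\top$ and $\bU=(\bK_\dict^{+})^{1/2}\Phi_\dict$.
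The Nystr\"om embedding is $z(x)=\bU\phi(x)$. Set $\bZ=\Phi_t\bU^\top$ and
$\bV=\bZ^\top\bZ+\lambda\bI$. From $\bU^\top\bU=\bP_t$ we get $\bU\tA_t=\bV\bU$,
and hence $\bU^\top\bV^{-1}\bU=\bP_t\tA_t^{-1}$. Moreover $\tA_t$ commutes with
$\bP_t$ and equals $\lambda\bI$ on its kernel. So \eqref{eq:sparse} reads
\[
\tmu_t(x)=z(x)^\top\bV^{-1}\bZ^\top\by_t,\qquad
\tsig_t^2(x)=\frac{k(x,x)-\|z(x)\|^2}{\lambda}+z(x)^\top\bV^{-1}z(x),
\]
which are the quantities computed by BBKB.

\subsection{Relationship with the original statements}\label{app:reading}

\textbf{Pseudocode.}
The termination test in \citet{bbkb} is printed with $\tsig$, while their complexity
proof uses $\tsig^2$. We follow the proof. By Section~\ref{sec:ext}, their regret
bound also holds for the printed test. We clip probabilities at $1$ and index $q_t$
by the number of points available for sampling. Their pseudocode draws $x_1$
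uniformly and then overwrites it in the first pass of the loop, and we keep the
latter choice. Ties may be broken in any way.

\textbf{Corrections in Theorem~\ref{thm:cost}.}
Consider a single point $x$ with $k(x,x)=\kappa^2$. If $C=1$ and
$q_1\kappa^2/\lambda=1/10$, then $9CLq_1\deff(1)=9/10$, whereas $|\dict_1|=1$ with
probability $1/10$. So for $\delta<1/10$ the first claim fails with $\deff(t)$ in
place of $d_t$. Next take $\kappa=\lambda=1$, so that $\deff(T)<1$. If $C=1$, then
$B=T$. For any $C$ we have $\tsig_b^2(x)\ge1/(1+b)$, so the batch after $b$ has
length at most $C(1+b)$. Thus $B$ grows at least logarithmically in $T$.

\section{Controlling the noise, the dictionary and the batches}\label{app:tools}

\subsection{Noise (proof of Proposition~\ref{prop:noise})}\label{app:noise}

We may assume $\xi>0$. For fixed $h\in\rkhs$, the process
$\exp(\xi^{-1}\langle\Phi_th,\noise_t\rangle-\frac12\|\Phi_th\|^2)$ is a positive
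martingale started at $1$. So is its average over
$h\sim\mathcal N(0,\lambda^{-1}\bI)$. Completing the square, this average equals
\[
\det(\bA_t/\lambda)^{-1/2}
\exp\Bigl(\|\Phi_t^\top\noise_t\|_{\bA_t^{-1}}^2\big/2\xi^2\Bigr).
\]
By Ville's maximal inequality, it ever exceeds $1/\delta'$ with probability at most
$\delta'$. \qed

\subsection{Sampling (proof of Lemma~\ref{lem:sampling})}

Let $H_J$ be the orthogonal complement of $\{u_j:j\in J\}$ in the span of
$u_1,\dots,u_n$. Let $\bG_J$ be the symmetric operator on $H_J$ with quadratic form
$h\mapsto\sum_s\langle u_s,h\rangle^2$. Then $\theta(J)=\|\bG_J\|$, and
$\bG_J=\sum_sv_sv_s^\top$, where $v_s$ is the projection of $u_s$ onto $H_J$. For
$r\ge0$ define
\[
\Psi_r(J)=\Tr e^{r\bG_J}.
\]
The trace is taken over $H_J$, so $\Psi_r(J)=0$ if $H_J=\{0\}$.

\textbf{Adding one index.}
Suppose that $v_s\ne0$. Then $H_{J\cup\{s\}}$ is the hyperplane of $H_J$ orthogonal
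to $v_s$. Let $(h_i)$ be an orthonormal eigenbasis of $\bG_{J\cup\{s\}}$. Its
eigenvalues are $\langle h_i,\bG_Jh_i\rangle$, and adding $v_s/\|v_s\|$ to it gives an
orthonormal basis of $H_J$. By Jensen's inequality in an eigenbasis of $\bG_J$,
\[
\Psi_r(J\cup\{s\})=\sum_ie^{r\langle h_i,\bG_Jh_i\rangle}
\le\sum_i\langle h_i,e^{r\bG_J}h_i\rangle
=\Psi_r(J)-\frac{\langle v_s,e^{r\bG_J}v_s\rangle}{\|v_s\|^2}.
\]
If $v_s=0$, adding $s$ changes nothing. Since $\|u_s\|\ge\|v_s\|$, summing over $s$
gives
\begin{equation}\label{eq:drift}
\sum_s\|u_s\|^2\bigl(\Psi_r(J)-\Psi_r(J\cup\{s\})\bigr)
\ge\sum_s\langle v_s,e^{r\bG_J}v_s\rangle
=\Tr(\bG_Je^{r\bG_J})=\partial_r\Psi_r(J).
\end{equation}

\textbf{Letting the indices arrive.}
Give each index $s$ an independent exponential arrival time of rate $\|u_s\|^2$. Let
$J_r$ be the set of indices that have arrived by time $r$. This is a Markov chain
with finitely many states, which jumps from $J$ to $J\cup\{s\}$ at rate $\|u_s\|^2$.
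Therefore, by~\eqref{eq:drift},
\[
\frac{d}{dr}\E\,\Psi_r(J_r)
=\E\Bigl[(\partial_r\Psi_r)(J_r)
+\sum_s\|u_s\|^2\bigl(\Psi_r(J_r\cup\{s\})-\Psi_r(J_r)\bigr)\Bigr]\le0 .
\]
Hence $\E\,\Psi_q(J_q)\le\Psi_0(\emptyset)\le n$. If $\theta(J_q)>a$, then
$\Psi_q(J_q)>e^{qa}$, and by Markov's inequality this has probability at most
$ne^{-qa}$. Finally, $J_q$ contains each $s$ independently with probability
$1-e^{-q\|u_s\|^2}\le\min\{1,q\|u_s\|^2\}$. We can thus couple the two sets so that
$J_q\subseteq J$, and then $\theta(J)\le\theta(J_q)$. \qed

\subsection{Dictionary (proof of Lemma~\ref{lem:invariant})}

At any checkpoint the first claim implies the second. Indeed, for every $g$ the
vectors $\Phi_bg$ and $\Phi_b\bP_bg$ are then at squared distance at most
$\frac\lambda2\|g\|^2$. So the squared norm of either is at most twice that of the
other plus $\lambda\|g\|^2$. Adding $\lambda\|g\|^2$ to both sides gives
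$\bA_b\preceq2\tA_b$ and $\tA_b\preceq2\bA_b$.

The first claim is trivial at $b=0$. Suppose that it holds at $b$, and let $t$ be the
next checkpoint. If $\bP_tg=0$, then by~\eqref{eq:theta}
\[
\|\Phi_tg\|^2\le\tfrac16\|g\|_{\tA_b}^2\le\tfrac13\|g\|_{\bA_b}^2
\le\tfrac13\bigl(\|\Phi_tg\|^2+\lambda\|g\|^2\bigr).
\]
Thus $\|\Phi_tg\|^2\le\frac\lambda2\|g\|^2$, which is the first claim at $t$. \qed

\subsection{Batches (proof of Lemma~\ref{lem:batch})}

For $b<s\le t$, Cauchy--Schwarz gives
$\langle\phi_s,g\rangle^2\le w_s\|g\|_{\tA_b}^2$. Summing over $s$ proves the first
claim. Replacing $g$ by $\bP_bg$, and using
$\|\bP_bg\|_{\tA_b}\le\|g\|_{\tA_b}$, gives
$0\le\sum_{b<s\le t}\langle\phi_s,\bP_bg\rangle^2\le\omega\|g\|_{\tA_b}^2$. If
$\fb t=b$, this sum is the quadratic form of $\tA_t-\tA_b$. \qed

\section{Proofs from Sections~\ref{sec:main} and~\ref{sec:ext}}

\subsection{Complexity analysis (proof of Theorem~\ref{thm:cost})}

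By Lemma~\ref{lem:eight}, $\bA_b\preceq6\tA_b$ at all checkpoints, except with
probability $0.6\,\delta$.

\textbf{Size of the dictionary.}
Let $b<t$ be consecutive checkpoints. Condition on a history before the draw at $t$
for which $\bA_b\preceq6\tA_b$. The batch was open at $t-1$ and
$w_t\le\kappa^2/\lambda$, so Lemma~\ref{lem:batch} gives
$\bA_t\preceq(5+C+\kappa^2/\lambda)\tA_b\preceq6CL\tA_b$. Hence
$\tsig_b^2\le6CL\sigma_t^2$. Put $M=CLq_td_t\ge8\log(4t/\delta)$. Counted with
multiplicity, $|\dict_t|$ is a sum of independent Bernoulli variables whose means add
up to at most $6M$. So $\E\,(3/2)^{|\dict_t|}\le e^{3M}$, and
\[
\Prob(|\dict_t|>9M)\le e^{3M}(2/3)^{9M}\le e^{-M/2}\le(\delta/4t)^4 .
\]
These bounds sum over $t$ to less than $0.4\,\delta$.

\textbf{Number of batches.}
With $b=\fb{t-1}$, Lemma~\ref{lem:batch} gives $\bA_{t-1}\preceq(5+C)\tA_b$, so
$w_t\le6C\sigma_{t-1}^2(x_t)$. Each completed batch contributes more than $C-1$ to
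$\sum_tw_t$. Using $a\le(1+a)\log(1+a)$ for $a\ge0$, and then~\eqref{eq:det},
\[
(C-1)B\le6C\,\Gamma_T\le6CL\log\det(\bA_T/\lambda).
\]
The eigenvalues $a_i$ of $\Phi_T^\top\Phi_T/\lambda$ are at most $T\kappa^2/\lambda$,
and $\sum_i\frac{a_i}{1+a_i}=\deff(T)$. The second claim follows from
$\log(1+a)\le\frac a{1+a}(1+\log(1+a))$, which is a rearrangement of
$\log(1+a)\le a$.

\textbf{Running time.}
We count arithmetic operations and kernel evaluations. For each point of $\arms$,
store how often it was selected and the sum of its observations. A point selected
$n$ times, with inclusion probability $p$ per copy, enters the dictionary with
probability $1-(1-p)^n$, so one coin per point suffices. With $m\le|\arms|$ distinct
dictionary points, the formulas of Appendix~\ref{app:nystrom} can be evaluated on all
of $\arms$ in time $O(|\arms|(m+1)^2)$. Since
$\deff(t)=\Tr(\bI-\lambda\bA_t^{-1})$ is nondecreasing, the first claim gives
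$m=\widetilde O(d_T)$ in every round. \qed

\subsection{Regret analysis (proof of Theorem~\ref{thm:regret})}\label{app:regret}

Let $\mathcal D$ be the event that $\theta_t\le1/6$ at all checkpoints $t\ge1$. Let
$\mathcal E$ be the event of Proposition~\ref{prop:noise} with $\delta'=\delta^2$. We
bound the regret on $\mathcal D\cap\mathcal E$, and then bound the probability of this
event. Write $\ell=\log(1/\delta)$.

\textbf{Comparing variances.}
Let $b=\fb{t-1}$. The batch is open at time $t-1$, so Lemma~\ref{lem:batch} applies
there with $\omega\le C-1$. Together with Lemma~\ref{lem:invariant} it gives
\[
\tA_b\preceq\tA_{t-1}\preceq C\tA_b,\qquad
\tfrac12\tA_b\preceq\bA_b\preceq\bA_{t-1}\preceq(C+1)\tA_b .
\]
Inverting, and using $C\ge1$,
\begin{equation}\label{eq:compare}
\tsig_b\le C\tsig_{t-1}\le C\tsig_b,\qquad
\tfrac12\sigma_{t-1}^2(x_t)\le w_t\le2C\sigma_{t-1}^2(x_t).
\end{equation}

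\textbf{Confidence intervals.}
Fix a checkpoint $b$ and a point $x$, and drop the subscript $b$. Put
$g=\tA^{-1}\phi(x)$, so that $\|g\|_{\tA}=\tsig(x)$. As in \citet{bkb}, we split the
error into a noise term, a sparsification bias and a regularization bias. Since
$\by=\Phi f+\noise$,
\begin{align*}
\tmu(x)-f(x)&=\langle g,\bP\Phi^\top\by-\tA f\rangle\\
&=\langle\bP g,\Phi^\top\noise\rangle
+\langle\Phi\bP g,\Phi(\bI-\bP)f\rangle-\lambda\langle g,f\rangle .
\end{align*}
Because $\|g\|_{\tA}^2=\|\Phi\bP g\|^2+\lambda\|g\|^2$, each of $\|\bP g\|_{\bA}$,
$\|\Phi\bP g\|$ and $\sqrt\lambda\|g\|$ is at most $\tsig(x)$. Cauchy--Schwarz and
Lemma~\ref{lem:invariant} therefore give
\[
|\tmu(x)-f(x)|\le\Bigl(\|\Phi^\top\noise\|_{\bA^{-1}}
+\sqrt{\lambda/2}\,F+\sqrt\lambda F\Bigr)\tsig(x).
\]
On $\mathcal E$, by \eqref{eq:det} and \eqref{eq:compare}, we have
$\|\Phi^\top\noise\|_{\bA^{-1}}^2\le\xi^2\bigl(\sum_{s\le b}\log(1+2w_s)+4\ell\bigr)$.
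Comparing with~\eqref{eq:beta},
\begin{equation}\label{eq:conf}
|\tmu_b(x)-f(x)|\le\tbeta_b\,\tsig_b(x).
\end{equation}

\textbf{Summing the regret.}
Let $b=\fb{t-1}$. By \eqref{eq:conf}, \eqref{eq:compare} and the choice of $x_t$,
\[
f(x^\star)\le\tmu_b(x^\star)+C\tbeta_b\tsig_{t-1}(x^\star)
\le\tmu_b(x_t)+C\tbeta_b\tsig_{t-1}(x_t)
\le f(x_t)+2C\tbeta_b\sqrt{w_t}.
\]
Put $W=\sum_{t\le T}w_t$. Then $\sum_t\sqrt{w_t}\le\sqrt{TW}$ and
$\tbeta_b\le2\xi\sqrt{3W+\ell}+(1+\sqrt2)\sqrt\lambda F$. Also
$2\sqrt{W(3W+\ell)}\le4W+\ell$, and $W\le2C\Gamma_T$ by~\eqref{eq:compare}. Hence
\begin{align*}
R_T&\le2C\sqrt T\Bigl(\xi(4W+\ell)+(1+\sqrt2)F\sqrt{\lambda W}\Bigr)\\
&\le2C\sqrt T\Bigl(\xi(8C\Gamma_T+\ell)+(2+\sqrt2)F\sqrt{\lambda C\Gamma_T}\Bigr)
\le16C^2\,\overline R_T .
\end{align*}

\textbf{Probability of the event.}
By~\eqref{eq:tail}, a draw at time $t$ has $\theta_t>1/6$ with conditional probability
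at most $\varepsilon_t=t(\delta/4t)^3$, and $\sum_t\varepsilon_t\le\delta/32$. So
$\mathcal D\cap\mathcal E$ fails with probability at most $\delta/32+\delta^2$. This
is at most $\delta$ when $\delta\le31/32$.

To cover $\delta$ close to $1$ as well, let $\Prob'$ be the law of the run in which
each dictionary is drawn conditionally on $\theta_t\le1/6$. This is just another
selection rule, so $\Prob'(\mathcal E)\ge1-\delta^2$. On $\mathcal D$, the density
$d\Prob/d\Prob'$ is the product of the conditional success probabilities of the
draws, which is at least $\prod_t(1-\varepsilon_t)\ge1-\delta/32$. Thus
$\Prob(\mathcal D\cap\mathcal E)\ge(1-\delta/32)(1-\delta^2)\ge1-\delta$. \qed

\subsection{Less oversampling (proof of Lemma~\ref{lem:eight})}

Call a draw \emph{poor} if $\theta_t>25/130$. By~\eqref{eq:tail}, a draw at time $t$
is poor with conditional probability at most
$t(\delta/4t)^{20/13}\le\frac\delta8t^{-7/13}$, a bound that decreases in $t$.
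Likewise, $\theta_t>36/130$ has conditional probability at most
$t(\delta/4t)^{11/5}\le\frac\delta{16}t^{-6/5}$. So, except with probability at most
\[
\sum_{t\ge1}\Bigl(\frac{\delta^2}{64}t^{-14/13}+\frac\delta{16}t^{-6/5}\Bigr)
\le\Bigl(\frac{14}{64}+\frac6{16}\Bigr)\delta<0.6\,\delta,
\]
no two consecutive draws are poor and every $\theta_t$ is at most $36/130$. We work on
this event.

Put $\rho_t=\|\Phi_t(\bI-\bP_t)\|/\sqrt\lambda$, with $\rho_0=0$, and let $b<t$ be
consecutive checkpoints. A unit vector $g$ with $\bP_tg=0$ satisfies
$\|\Phi_b\bP_bg\|\le\|\Phi_bg\|+\sqrt\lambda\rho_b\le\sqrt\lambda(\rho_t+\rho_b)$. So
\eqref{eq:theta} gives
\[
\psi(\rho_t,\rho_b)\le\theta_t,\qquad\text{where}\quad
\psi(a,c)=\frac{a^2}{(a+c)^2+1}.
\]
For $a,c\ge0$, the function $\psi$ is strictly increasing in $a$ and nonincreasing in
$c$. Moreover $\psi(5/3,2)=25/130$ and $\psi(2,5/3)=36/130$.

We show by induction that $\rho_t\le2$ always, and that $\rho_t\le5/3$ if the draw at
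$t$ is not poor. If it is not poor, then $\rho_b\le2$ gives $\rho_t\le5/3$. If it is
poor, then $b=0$ or the draw at $b$ was not poor, and $\rho_b\le5/3$ gives
$\rho_t\le2$. Finally, at any checkpoint $b$ and for any $g$, Cauchy--Schwarz gives
\[
\|\Phi_bg\|^2\le\bigl(\|\Phi_b\bP_bg\|+2\sqrt\lambda\|g\|\bigr)^2
\le5\|g\|_{\tA_b}^2 .
\]
Adding $\lambda\|g\|^2\le\|g\|_{\tA_b}^2$ yields $\bA_b\preceq6\tA_b$. \qed

\end{document}
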